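# The Efficiency Bound for Least Squares Approximation with Proportionally Many Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

The least squares approximation (LSA) of Wang and Leng (2007) replaces a regression loss by a quadratic built from one full model fit. In fixed dimension this need not cost any efficiency. We study the cost when $d/n\to\delta\in(0,\infty)$, for standard Gaussian predictors, a fixed true model, and any regular single-index likelihood, concave or not. The Fisher information $\mathcal I$ must then be replaced by an explicit constant $J$. Take any rotation equivariant quadratic whose largest and average eigenvalues are of order one. A consistent LSA estimator that selects the true model with negligible shrinkage has asymptotic variance at least $1/J$ for the unit contrasts of that model orthogonal to the true coefficient vector. Unless the log-likelihood is exactly quadratic, $J<\mathcal I$, and the oracle property fails. For concave log-likelihoods with bounded curvature, given a consistent estimate of the coefficient norm, one convex ridge fit and one weighted least squares LASSO attain the bound. For linear regression with $\delta<1$ and strictly log-concave errors of bounded curvature, we obtain a sharp bound for affine equivariant inputs that covers all coefficients and correlated Gaussian predictors.

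KEY WORDS: Adaptive LASSO; Fisher Information; High Dimensional Regression; Least Squares Approximation; Oracle Property; Summary Statistics

## 1. INTRODUCTION

The least squares approximation (LSA; Wang and Leng, 2007) reduces variable selection in a general regression model to variable selection in least squares. One fits the full model once, keeps the estimate $\tilde\beta$ and its estimated covariance $\hat\Sigma$, and applies the adaptive LASSO (Zou, 2006) to $(\beta-\tilde\beta)^\top\hat\Sigma^{-1}(\beta-\tilde\beta)$. For a likelihood fit in fixed dimension $d$, the result is as efficient as the oracle that knows the true model. The same quadratic underlies subset screening (Lawless and Singhal, 1978), network pruning (Hassibi and Stork, 1993), meta-analysis (Lin and Zeng, 2010), and distributed estimation (Zhu et al., 2021).

The justification is a Taylor expansion, which needs $\tilde\beta$ to be near the truth. It extends to slowly growing $d$ (Leng and Li, 2010), but not to $d$ comparable with the sample size $n$. Wang and Leng nevertheless obtained promising results from a ridge fit with 3571 genes and 38 samples, and left the theory open. They also asked how LSA could be improved when their condition for the oracle property fails. Under standard conditions, penalizing the likelihood itself retains the oracle property in such dimensions (Fan and Lv, 2011). The question is therefore about the quadratic: how much information can it carry, and which quadratic carries the most?

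We address both questions for Gaussian predictors, a fixed true model, and $d/n\to\delta\in(0,\infty)$. An explicit constant $J$ takes the place of the Fisher information. It limits the efficiency of every rotation equivariant LSA whose largest eigenvalue is comparable to its average one, whatever the loss, fitting algorithm, or covariance estimate. The bound holds for every regular single-index likelihood, and it rules out the oracle property unless the problem was least squares from the start. For concave log-likelihoods with bounded curvature, we construct an LSA that attains it, given a consistent estimate of the coefficient norm. Under a tail condition, we also bound the accuracy of polynomial approximations of any fixed degree.

The closest theory concerns the full model fit. In this regime the classical variance formulas fail (Donoho and Montanari, 2016; Sur and Candès, 2019). Bean et al. (2013) found the optimal loss for linear regression, Advani and Ganguli (2016) extended it heuristically to general likelihoods, and Barbier et al. (2019) determined the Bayes risk. Our equation (2.4) and loss (2.5) come from that work, and our weights are the site precisions of expectation propagation (Minka, 2001). Sáenz and Sur (2026) described posterior marginals by a leave-one-out method, and Li et al. (2020) analyzed particular pruning rules for least squares. To our knowledge, the bound over all quadratics, and its attainment for a submodel unknown at the time of fitting, are new.

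Section 2 defines $J$ and the optimal LSA. Section 3 states the theorems, Section 4 works out examples, and Section 5 discusses the scope. All proofs are in the Appendix.

## 2. THE LEAST SQUARES APPROXIMATION

### 2.1. The Model and Notations

Let $(x_i,y_i)$, $1\le i\le n$, be independent, with $x_i\sim N(0,I_d)$ and $d/n\to\delta\in(0,\infty)$. Given $x_i$, the response has density $p(y\mid\eta_i)$ with respect to a $\sigma$-finite measure $\nu$, where $\eta_i=x_i^\top\beta_0$. The true model is $S=\{1,\dots,d_0\}$ with $d_0\ge2$, and the nonzero coefficients do not change with $n$. Write $X$ for the design matrix, $|\cdot|$ for the Euclidean norm, $\gamma=|\beta_0|$, and $\psi(y,\eta)=\partial_\eta\log p(y\mid\eta)$.

**THE REGULARITY ASSUMPTION:** For each $y$, the function $p(y\mid\cdot)$ is positive, bounded, and locally Lipschitz. Moreover, $0<E\psi(y_1,\eta_1)^4<\infty$.

This assumption is in force throughout. It covers logistic, probit, and Poisson regression, and linear regression with normal, Student, or asymmetric Laplace errors. By Fubini's theorem, it implies $E(\psi\mid\eta)=0$. Put $\mathcal I=E\psi^2$.

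Let the columns of $T$ be an orthonormal basis of the vectors that are supported on $S$ and orthogonal to $\beta_0$. The contrasts $T^\top\hat\beta$ measure the error in the direction of an estimator $\hat\beta$, and hence in the ratios of its coefficients. For an efficient oracle estimator, $\sqrt n\,T^\top\hat\beta\to_d N(0,\mathcal I^{-1}I_{d_0-1})$.

### 2.2. The LSA Estimator

The inputs of an LSA are a positive semidefinite matrix $A$ and a vector $b$, both computed from the data. The LSA estimator $\hat\beta$ minimizes

$$\beta^\top A\beta-2b^\top\beta+\sum_{j=1}^d\lambda_j|\beta_j|,\qquad\lambda_j\in[0,\infty].\tag{2.1}$$

Wang and Leng take $A=\hat\Sigma^{-1}$ and $b=A\tilde\beta$. As in their paper, let $a_n=\max_{j\in S}\lambda_j$.

**THE INPUT ASSUMPTION:** (i) Replacing every $x_i$ by $Ox_i$, with $O$ orthogonal, changes $(A,b)$ to $(OAO^\top,Ob)$. (ii) Both $\|A\|_{\rm op}$ and $d/\operatorname{tr}A$ are $O_p(1)$.

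Part (i) holds for unpenalized and ridge M-estimators with Hessian, sandwich, or jackknife covariances. Some such restriction is needed, because otherwise one could solve the selection problem first and report its answer as $\tilde\beta$. Part (ii) holds, for instance, if $A=n^{-1}\sum w_ix_ix_i^\top$ with bounded nonnegative weights whose average stays away from zero.

### 2.3. The Information in a Quadratic

For $0<\tau\le\gamma$, consider the scalar model

$$\omega\sim N(0,\gamma^2-\tau^2),\qquad\eta=\omega+\tau\xi,\qquad y\sim p(\cdot\mid\eta),$$

where $\xi$ is standard normal and independent of $\omega$. Here $\omega$ represents the prediction of $\eta$ from the other observations, and $\tau$ is the size of its error. Put $o=(y,\omega,\tau)$. Let $E_o$ denote expectation over $\eta$ given $o$, whose density is proportional to $p(y\mid\eta)\exp\{-(\eta-\omega)^2/2\tau^2\}$. Denote the mean and variance of this density by $M$ and $V$.

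Let $\Pi_k$ be the orthogonal projection, under $E_o$, onto the polynomials in $\eta$ of degree less than $k$. Define

$$J_k(\tau)=E(\Pi_k\psi)^2 .$$

Integration by parts gives

$$\Pi_2\psi=\frac{M-\omega}{\tau^2}-w(\eta-M),\qquad w=\frac1V-\frac1{\tau^2},\tag{2.2}$$

$$\tau^2J_1(\tau)=1-EV/\tau^2,\qquad J_2(\tau)=Ew.\tag{2.3}$$

Let $\tau_*$ be the smallest root in $(0,\gamma]$ of

$$\tau^2J_1(\tau)=\delta\,(1-\tau^2/\gamma^2).\tag{2.4}$$

The constant that governs LSA is

$$J=J_2(\tau_*)=E\left\{\frac1{\operatorname{var}(\eta\mid y,\omega)}\right\}-\frac1{\tau_*^2}.$$

**Proposition 1.** *The root $\tau_*$ exists, and each $J_k$ is nonincreasing. We have $J_k(\tau)\le\mathcal I$, with equality if and only if $\log p(y\mid\cdot)$ is a polynomial of degree at most $k$ for almost every $y$. If $\log p(y\mid\cdot)$ is concave for every $y$, then $\tau^2J_1(\tau)$ is strictly increasing, $\tau_*$ is the only root, and $\tau_*<\gamma$.*

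### 2.4. The Optimal Inputs

Our construction uses one more condition.

**THE CURVATURE ASSUMPTION:** For some $K<\infty$ and every $y$, the function $\psi(y,\cdot)$ is nonincreasing and $K$-Lipschitz.

Since $-w$ is the regression slope of $\psi$ on $\eta$, this gives $0\le w\le K$. Also $\partial M/\partial\omega=V/\tau^2=(1+\tau^2w)^{-1}$, so $\omega\mapsto M$ is a bijection of $\mathbb R$. We may therefore define a convex loss $\rho_\tau(y,\cdot)$ by

$$\rho_\tau'(y,M)=(\omega-M)/\tau^2,\qquad\text{so that}\qquad\rho_\tau''(y,M)=w.\tag{2.5}$$

Given estimates $(\hat\tau,\hat\gamma)$ of $(\tau_*,\gamma)$, compute

$$\tilde\beta=\operatorname{argmin}_\beta\ \frac1n\sum_{i=1}^n\rho_{\hat\tau}(y_i,x_i^\top\beta)+\frac{d}{2n\hat\gamma^2}|\beta|^2 .\tag{2.6}$$

With $u_i=x_i^\top\tilde\beta$ and $w_i=\rho''_{\hat\tau}(y_i,u_i)$, take

$$A=\frac1n\sum_{i=1}^nw_ix_ix_i^\top,\qquad b=\frac1n\sum_{i=1}^n\{w_iu_i-\rho_{\hat\tau}'(y_i,u_i)\}x_i.\tag{2.7}$$

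This is the Taylor expansion of the loss at $\tilde\beta$, with its linear term kept and the ridge penalty removed. Then (2.1) is a weighted least squares LASSO with responses $u_i-\rho'_{\hat\tau}(y_i,u_i)/w_i$, so standard path algorithms apply.

## 3. THEORETICAL PROPERTIES

### 3.1. The Approximation Error

We first ask how well a surrogate can reproduce the score at the true parameter. No equivariance is needed here. Let $\mathcal L_n$ be the negative log-likelihood. For a class $\mathcal Q_n$ of functions on $\mathbb R^d$, put

$$R_n=\inf_Q\ \sup_{|\beta|=\gamma}E_\beta\big|\nabla Q(\beta)-n^{-1}\nabla\mathcal L_n(\beta)\big|^2,$$

where the infimum is over all rules that choose $Q\in\mathcal Q_n$ from the data. The choice $Q=0$ has limiting risk $\delta\mathcal I$.

**Theorem 1.** (*Best Approximation*) *Consider either of the following cases.*

*(a) $k=2$, and $\mathcal Q_n$ consists of the quadratics whose Hessian has operator norm at most $\log d$.*

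*(b) $k\ge2$ is fixed, and $\log p(y\mid\eta)=o(\eta^2)$ as $|\eta|\to\infty$ for each $y$. The class $\mathcal Q_n$ consists of the functions whose partial derivatives lie in a given nonrandom linear space $\mathcal V_n$ of continuous functions. This space contains the polynomials of degree less than $k$, and has dimension at most $d^{k-\kappa}$ for some fixed $\kappa>0$.*

*Then $\liminf R_n\ge\delta\{\mathcal I-J_k(\tau_*)\}$. If (2.4) has only one root, then*

$$R_n\to\delta\{\mathcal I-J_k(\tau_*)\}.$$

When the root is unique, the best quadratic thus explains exactly the fraction $J/\mathcal I$ of the score (Proof in Appendix).

*Remark 1.* Case (b) applies to logistic regression and to Laplace or Student errors. It includes all polynomial surrogates of degree $k$, such as those of Huggins et al. (2017). By Proposition 1, no fixed degree removes the error in these models. Also, adding $d^{2-\kappa}$ prespecified functions of any shape to the affine functions in $\mathcal V_n$ does not change the bound for $k=2$.

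### 3.2. The Oracle Property

**Theorem 2.** (*Efficiency Bound*) *Let the input assumption hold. Suppose that $\sqrt n\,a_n\to_p0$, $|\hat\beta-\beta_0|\to_p0$, and $P(\hat\beta_j=0\text{ for all }j\notin S)\to1$. If $\sqrt n\,T^\top\hat\beta$ converges in distribution, then $J>0$ and the limit is the law of $\sigma N$. Here $N\sim N(0,I_{d_0-1})$, the variable $\sigma\ge0$ is independent of $N$, and*

$$E\sigma^2\ge1/J .$$

Thus no such LSA has the oracle property unless $\log p(y\mid\cdot)$ is quadratic. The loss is not due to selection, since the theorem allows $\lambda_j=0$ on $S$ and $\lambda_j=\infty$ off $S$ (Proof in Appendix).

**Theorem 3.** (*Attainment*) *Let the curvature assumption hold, and let $(\hat\tau,\hat\gamma)$ be rotation invariant and consistent for $(\tau_*,\gamma)$. Use the inputs (2.7) and $\lambda_j=\lambda_0/|\tilde\beta_j|$, where $\sqrt n\,\lambda_0\to0$ and $n\lambda_0/\log d\to\infty$. Then the input assumption holds. With probability tending to one, $\hat\beta$ is unique and has support $S$. Moreover, $|\hat\beta-\beta_0|\to_p0$,*

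$$\sqrt n\,T^\top\hat\beta\to_dN(0,J^{-1}I_{d_0-1}),\qquad\text{and}\qquad T^\top AT\to_pJI_{d_0-1}.$$

Under the curvature assumption the bound is therefore sharp for every $\delta$, including $d>n$. The last limit shows that the optimal quadratic also reports the correct variance for these contrasts (Proof in Appendix).

*Remark 2.* Only $\gamma$ has to be estimated. Both sides of (2.4) are continuous in $(\tau,\gamma,\delta)$, and their difference is strictly monotone in $\tau$. Solving it at $(\hat\gamma,d/n)$ gives a consistent $\hat\tau$.

### 3.3. Linear Regression

Now let $y_i=x_i^\top\beta_0+\varepsilon_i$, where $\varepsilon_i$ is independent of $x_i$ and has density $f$. Then $J_k(\tau)$ does not depend on $\gamma$, and is defined for all $\tau>0$. If $f$ is log-concave, (2.3) and Proposition 1 show that $\tau^2J_1(\tau)$ increases from 0 to 1. For $\delta<1$, let $\tau_\infty$ solve $\tau^2J_1(\tau)=\delta$, and put

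$$J_\infty=J_2(\tau_\infty)=E\left\{\frac1{\operatorname{var}(\varepsilon\mid\varepsilon+\tau_\infty\xi)}\right\}-\frac1{\tau_\infty^2}.$$

Call the inputs affine equivariant if part (i) of the input assumption holds for all invertible $O$, and adding $Xa$ to the response vector changes $(A,b)$ to $(A,b+Aa)$.

**Theorem 4.** (*Sharp Bound for All Coefficients*) *Let $\delta<1$, and let $\log f$ be twice continuously differentiable with $-K\le(\log f)''<0$. Let $x_i\sim N(0,\Sigma)$, where the eigenvalues of $\Sigma$ are bounded away from 0 and $\infty$, and $\Sigma_{SS}$ is fixed.*

*(a) Let the inputs be affine equivariant and satisfy part (ii) of the input assumption. Suppose that $\sqrt n\,a_n\to_p0$, that $\hat\beta$ vanishes off $S$ with probability tending to one, and that $\sqrt n(\hat\beta-\beta_0)_S$ converges in distribution. Then the limit is a mixture of the laws $N(0,\sigma^2\Sigma_{SS}^{-1})$ with $E\sigma^2\ge1/J_\infty$.*

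*(b) Let $\tilde\beta$ minimize the unpenalized loss $n^{-1}\sum\rho_{\tau_\infty}(y_i,x_i^\top\beta)$, let $A$ be its Hessian at $\tilde\beta$, and let $b=A\tilde\beta$. With $\lambda_j$ as in Theorem 3, $\hat\beta$ has support $S$ with probability tending to one, and*

$$\sqrt n(\hat\beta-\beta_0)_S\to_dN(0,J_\infty^{-1}\Sigma_{SS}^{-1}).$$

In this setting the original recipe of Wang and Leng is optimal, provided that it is applied to the loss of Bean et al. (2013) (Proof in Appendix).

## 4. EXAMPLES

The examples are analytic. Limits in $\delta$ are taken after the limit in $n$.

*Example 1 (Least Squares).* With normal errors, $\psi$ is affine in $\eta$, so $J=\mathcal I$. The inputs (2.7) are proportional to $X^\top X$ and $\sum y_ix_i$, and LSA is the ordinary adaptive LASSO with ridge weights.

*Example 2 (LAD Regression).* Let $f(\varepsilon)=e^{-|\varepsilon|}/2$, so that $\psi=\operatorname{sgn}(\varepsilon)$ and $\mathcal I=1$. Given $y-\omega=a\tau$, the variable $\varepsilon/\tau$ has density proportional to $e^{-\tau|u|}\phi(u-a)$, where $\phi$ and $\Phi$ denote the standard normal density and distribution function. As $\tau\to0$, the residual variance of its sign after linear regression tends to $4\Phi(a)\Phi(-a)-4\phi(a)^2$. This variance has Gaussian tails in $a$, uniformly for $\tau\le1$, and its limit integrates to $2/\sqrt\pi$. Since $f(0)=1/2$, we get $1-J_2(\tau)\sim\tau/\sqrt\pi$. Likewise $J_1(\tau)\to1$, so $\tau_*^2\sim\delta$ and

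$$J/\mathcal I=1-\sqrt{\delta/\pi}+o(\sqrt\delta),\qquad\delta\to0.$$

The leading term of the loss is about 10% at thirty observations per predictor.

*Example 3 (Logistic Regression).* The curvature assumption holds. The average of $(2y_i-1)(2y_j-1)x_i^\top x_j$ over $i\ne j$ converges to $4\gamma^2\mathcal I^2$. This is a strictly increasing function of $\gamma$, so it supplies $\hat\gamma$. Expanding $\psi$ about $\omega$ and using $|\partial_\eta^2\psi|\le1/(6\sqrt3)$ gives

$$\mathcal I-J\le\tau_*^4/144=O(\delta^2).$$

For small $\delta$, the optimal LSA therefore loses far less than any LSA must lose in Example 2.

*Example 4 (Logistic Regression with Many More Predictors than Observations).* As $\delta\to\infty$, (2.3) and (2.4) give $\tau_*\to\gamma$. Since $E(\eta\mid y)=\pm2\gamma^2\mathcal I$, bounded convergence yields

$$J\to\frac{4\mathcal I^2}{1-4\gamma^2\mathcal I^2}.$$

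This is also the asymptotic precision, for the contrasts $T$, of the least squares regression of $(2y-1)/(2\mathcal I)$ on the true predictors. So in the limit suggested by the microarray example of Wang and Leng, no LSA covered by Theorem 2 improves on least squares applied to the labels. The ratio of this limit to $\mathcal I$ tends to zero as $\gamma\to\infty$, because $\gamma\mathcal I\to(2\pi)^{-1/2}$.

## 5. CONCLUDING REMARKS

Two points deserve comment. First, the covariance assumption of Wang and Leng holds in fixed dimension for the likelihood models of Section 4. The obstruction in Theorem 2 is of a different kind. The full model fit leaves each linear predictor uncertain by at least $\tau_*$, and a quadratic can retain only the part of the score that is linear over this range.

Second, our proofs use Gaussian predictors and a known likelihood without nuisance parameters. They do not cover Cox's partial likelihood, or the choice of $\lambda_0$ by BIC. When (2.4) has several roots we prove only the lower bounds, and attainment by a LASSO estimator is proved only under the curvature assumption.

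## APPENDIX

*Proof of Proposition 1:* For a polynomial $g$, integration by parts gives

$$E_o\{\psi g(\eta)\}=E_o\{(\eta-\omega)g(\eta)/\tau^2-g'(\eta)\}.\tag{A.1}$$

Hence the coefficients of $\Pi_k\psi$ have versions that are continuous in $(\omega,\tau)$ for $\tau>0$. Taking $g=1$ and $g=\eta-M$ gives (2.2). Then (2.3) follows from $\tau^2=EV+E(M-\omega)^2$ and $J_2=J_1+Ew^2V$.

Put $r=\tau^{-2}$. Observing $\omega$ is equivalent to observing $\eta$ in independent Gaussian noise of precision $r-\gamma^{-2}$. A less precise observation can be generated from a more precise one, so $J_k$ is nonincreasing. Applying the derivative formula of Guo et al. (2011) given $y$, we find that $EV$ is continuous in $r$, with derivative $-EV^2$. The left side of (2.4) is thus continuous and lies in $[0,\tau^2\mathcal I]$. So the roots form a nonempty closed set bounded away from zero. The criterion for $J_k=\mathcal I$ holds because the conditional density of $\eta$ is positive everywhere.

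In the concave case, $wV=-\operatorname{cov}_o(\psi,\eta)\ge0$. Equality requires $\psi(y,\cdot)$ to be constant, and hence zero, because $p(y\mid\cdot)$ is bounded. Since $\mathcal I>0$, the derivative of $rEV$ is $E\{V(1-rV)\}=E(wV^2)>0$. The remaining claims follow from (2.3). ∎

### Preliminary Lemmas

The idea of the bound is that the nonlinear part of one observation's score, viewed as a function of $\beta$, is nearly orthogonal to any fixed space of moderate dimension. Several ingredients have precedents. Using a little side information to reduce correlations goes back to Montanari (2008); see also Eldan (2020) and El Alaoui and Montanari (2022). Lemma 3 is related to the projection theorems of Diaconis and Freedman (1984) and Hall and Li (1993), and to the dimension counts of Ghorbani et al. (2021).

By rescaling, take $\gamma=1$ until the proof of Theorem 4. Write $\|\cdot\|$ for the $L^2(P)$ norm, and $|a|_n^2=n^{-1}\sum a_i^2$. The singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+s$ of $\sqrt N$, except with probability $2e^{-s^2/2}$ (Davidson and Szarek, 2001). So $\Omega=\{\|X\|_{\rm op}\le C_0\sqrt n\}$, with $C_0=2+\sqrt\delta$, has probability tending to one.

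Let the parameter $\beta$ be uniform on the unit sphere, and put $P_\beta=I_d-\beta\beta^\top$. With $\psi_i=\psi(y_i,\eta_i)$, let $U=n^{-1}\sum x_i\psi_i$. Then $\|U\|^2\to\delta\mathcal I$ and $\|\beta^\top U\|\to0$. Hölder's inequality shows that $E|U|^3$ is bounded. Set $\Lambda=d/\log^3d$.

**Lemma 1.** *Every probability measure on the unit sphere is a countable mixture $\sum\pi_l\mu_l$, where $(\pi_l)$ has entropy at most $1+\Lambda/2$, and each component $\mu$, with mean $c$, satisfies*

$$\int e^{a^\top(\beta-c)}d\mu\le e^{|a|^2/2\Lambda}\quad\text{for all }a\in\mathbb R^d.\tag{A.2}$$

*Proof.* Let $\nu_1$ be the given measure. While $\nu_l\ne0$, let $c_l$ be the lexicographically first maximizer of $c\mapsto\int e^{-\Lambda|\beta-c|^2/2}d\nu_l$. Put

$$\pi_l\mu_l=e^{-\Lambda|\beta-c_l|^2/2}\nu_l,\qquad\nu_{l+1}=\nu_l-\pi_l\mu_l .$$

Comparing $c_l$ with $c_l+a/\Lambda$ gives (A.2), which forces $c_l$ to be the mean of $\mu_l$. Comparing $c_l$ with 0 shows that each step removes at least the fraction $e^{-\Lambda/2}$ of the remaining mass. Hence $\sum\pi_l=1$ and $\sum l\pi_l\le e^{\Lambda/2}$. Finally, a law on the positive integers with mean $s$ has entropy at most $1+\log s$. ∎

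Let $Z_s=s\beta+B_s$, where $B$ is an independent Brownian motion in $\mathbb R^d$. Let $\operatorname{err}(s)$ be the minimum mean squared error for $\beta$ given $Z_s$ and observations $3,\dots,n$. It is nonincreasing and lies in $[0,1]$. With $\Delta=d/\log^2d$, we can therefore fix $t\le d/\log d$ such that

$$\operatorname{err}(t)-\operatorname{err}(t+\Delta)\le1/\lfloor\log d\rfloor .$$

Let $\mathcal F$ be generated by $Z_t$ and all observations. Define $\mathcal F_i$ and $\mathcal F_{ij}$ by omitting the indicated observations. Let $m$, $m_i$, and $m_{ij}$ be the corresponding posterior means of $\beta$. Write MI for mutual information.

**Lemma 2.** *If $\mathcal H\supset\mathcal F_{12}$ and $\operatorname{MI}(\beta;\mathcal H\mid\mathcal F_{12})\le\Lambda$, then $\|E(\beta\mid\mathcal H)-m_{12}\|^2=O(1/\log d)$.*

*Proof.* Let $Z'_s=s\beta+B'_s$ with a fresh Brownian motion. The identity of Guo et al. (2005) states that

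$$\operatorname{MI}(\beta;Z'_\Delta\mid\mathcal H)=\frac12\int_0^\Delta\|\beta-E(\beta\mid\mathcal H,Z'_s)\|^2ds,$$

and likewise with $\mathcal F_{12}$ in place of $\mathcal H$. By the chain rule,

$$\frac\Delta2\operatorname{err}(t+\Delta)\le\operatorname{MI}(\beta;Z'_\Delta\mid\mathcal F_{12})\le\Lambda+\frac\Delta2\|\beta-E(\beta\mid\mathcal H)\|^2 .$$

The last squared norm equals $\operatorname{err}(t)-\|E(\beta\mid\mathcal H)-m_{12}\|^2$. Rearranging proves the claim. ∎

Apply Lemma 1 to the law of $\beta$ given $\mathcal F_1$. Draw the component label given $(\mathcal F_1,\beta)$ with fresh randomness, and let $\mathcal H$ be generated by $\mathcal F_1$ and this label. The law of $\beta$ given $\mathcal H$ satisfies (A.2) with $c=E(\beta\mid\mathcal H)$, and $x_1$ is independent of $(\mathcal H,\beta)$.

One observation adds at most $\operatorname{MI}(\eta;y)\le\mathcal I/2$ to the information about $\beta$, by the Gaussian logarithmic Sobolev inequality. Hence Lemma 2 shows that $m$, $m_1$, $m_{12}$, and $c$ differ by $o(1)$ in $L^2$. By (A.2), $\|c^\top(\beta-c)\|^2\le1/\Lambda$. Consequently $\beta^\top m_1-|m_1|^2\to_p0$.

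Define the $\mathcal F$-measurable quantities

$$\omega_i=x_i^\top m_i,\qquad\tau_i=(1-|m_i|^2)^{1/2},\qquad o_i=(y_i,\omega_i,\tau_i).$$

It suffices to argue along subsequences on which $\tau_1$ converges in law to some $\tau\in[0,1]$. From now on, the scalar model uses this possibly random $\tau$. We can write $\omega_1=(\beta^\top m_1)\eta_1+|P_\beta m_1|\zeta'$, where $\zeta'$ is standard normal, and $(y_1,\eta_1)$, $\zeta'$, and $(\beta,m_1)$ are independent. Therefore

$$Eg(o_1,\eta_1)\to Eg(o,\eta)\tag{A.3}$$

whenever $g$ is continuous in $(\omega,\tau)$ and dominated by an integrable function of $(y,\eta)$.

We treat both cases of Theorem 1 together. In case (a), let $\mathcal V_n$ be the affine functions and $\kappa=1/2$, and call $v\in\mathcal V_n$ *admissible for $x$* if its gradient has length at most $|x|\log^2d$. In case (b), every $v\in\mathcal V_n$ is admissible.

**Lemma 3.** *For each $n$, let $\mu$ be a nonrandom probability measure on the sphere satisfying (A.2). Let $\bar m$ be nonrandom, with $|\bar m|\le1$, $|\bar m-c|\to0$, and $1-|\bar m|^2\to\tau^2$. Let $W$ be a nonrandom measurable function on the sphere with $|W|\le1$.*

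*Draw $\beta\sim\mu$ and then one observation $(x,y)$. Put $\eta=x^\top\beta$, $o=(y,x^\top\bar m,(1-|\bar m|^2)^{1/2})$, and $\langle\cdot\rangle=E(\cdot\mid x,y)$. Let $g(o,\eta)$ be bounded and continuous in $(\omega,\tau,\eta)$. Then $\langle g\rangle-E_og\to_p0$. If $\tau>0$, then also*

$$\limsup E\Theta^2\le E(\Pi_kg)^2,\qquad\Theta=\sup_{v\text{ admissible for }x}\frac{|\langle Wvg\rangle|}{1+\langle v^2\rangle^{1/2}},$$

*where $E(\Pi_kg)^2$ is computed in the scalar model with this $\tau$.*

*Proof.* The density of $(x,y)$ with respect to $N(0,I_d)\otimes\nu$ is $z=\int p(y\mid x^\top\beta)\,d\mu$. It is at most $\sup_\eta p(y\mid\eta)$, and its Gaussian mean is the marginal density of $y$, which does not depend on $n$. By dominated convergence, statements of convergence in probability may therefore be proved with $y$ fixed and $x$ standard Gaussian.

Let $c^\circ=c/|c|$, or any unit vector if $c=0$. We may also fix $\zeta=x^\top c^\circ$. Put $\omega=\zeta(1-\tau^2)^{1/2}$, so that $x^\top\bar m\to_p\omega$. Write

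$$\beta=\alpha c^\circ+(1-\alpha^2)^{1/2}\theta,$$

where $\theta=\theta(\beta)$ is a unit vector orthogonal to $c^\circ$. By (A.2), $\mu\{|\alpha-|c||>s\}\le2e^{-\Lambda s^2/2}$. If $\tau=0$, it follows that $\int(\eta-\omega)^2d\mu\to_p0$, which proves the first claim. Assume from now on that $\tau>0$.

*Step 1 (A dimension count).* Let $\beta,\beta'$ be independent draws from $\mu$. Then $\theta^\top\theta'=(\beta-c)^\top\theta'/(1-\alpha^2)^{1/2}$. The denominator exceeds $\tau/2$ except with probability exponentially small in $\Lambda$. So (A.2) gives

$$\iint(\theta^\top\theta')^{2k}\,d\mu\,d\mu=O(\Lambda^{-k}).$$

Let $F$ be bounded and orthogonal, under $N(0,1)$, to the polynomials of degree less than $k$. Its Hermite expansion shows that the kernel $\mathcal K(\beta,\beta')=E_xF(x^\top\theta)F(x^\top\theta')$ satisfies $|\mathcal K|\le|\theta^\top\theta'|^kEF(\xi)^2$. For nonrandom orthonormal $\varphi_1,\dots,\varphi_N\in L^2(\mu)$, the Cauchy–Schwarz inequality now yields

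$$E_x\sum_{l=1}^N\Big\{\int\varphi_lF(x^\top\theta)\,d\mu\Big\}^2=\iint\mathcal K\sum_l\varphi_l(\beta)\varphi_l(\beta')\,d\mu\,d\mu=O\big(\sqrt{N\Lambda^{-k}}\big).\tag{A.4}$$

This calculation is valid for every $k\ge1$. Use it with $k=N=1$ and $\varphi_1=1$. It shows that the law of $(x^\top\theta,\eta)$ under $\mu$ converges weakly, in probability, to that of $(\xi,\omega+\tau\xi)$. Hence $z$ has a positive limit, and the first claim follows.

*Step 2 (Comparison of norms).* We show that, with probability tending to one, all admissible $v$ satisfy

$$\|v\|_{L^2(\mu)}\le d^{\kappa/8}\big(1+\langle v^2\rangle^{1/2}\big).\tag{A.5}$$

In case (a), (A.2) bounds the $L^2(\mu)$ norm of $v-v(c)$ by $|x|\Lambda^{-1/2}\log^2d=O_p(\log^4d)$. The posterior density with respect to $\mu$ is uniformly $O_p(1)$, so the posterior norm of $v-v(c)$ has the same bound. Hence $|v(c)|\le\langle v^2\rangle^{1/2}+O_p(\log^4d)$, and (A.5) follows.

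In case (b), let $(\varphi_l)$ be an orthonormal basis of $\mathcal V_n$ in $L^2(\mu)$, and put $s=|\zeta|+(2k\log d)^{1/2}$. Since $|\eta|\le|\zeta|+|x^\top\theta|$,

$$E_x\sum_l\int_{|\eta|>s}\varphi_l^2\,d\mu\le2d^{-\kappa}.$$

When this sum is below $1/2$, every $v\in\mathcal V_n$ satisfies

$$\int v^2d\mu\le2\int_{|\eta|\le s}v^2d\mu\le\frac{2z\langle v^2\rangle}{\min_{|\eta|\le s}p(y\mid\eta)}.$$

The tail condition makes the denominator $d^{-o(1)}$, which proves (A.5).

*Step 3 (Conclusion).* Let $\pi$ be the law of $\xi$ given $(y,\omega,\tau)$ in the scalar model, and fix $\epsilon>0$. A dense linear subspace meets any closed subspace of finite codimension in a dense subset of the latter. So there is a continuous, compactly supported $g_0(\xi)$ that is orthogonal under $\pi$ to the polynomials of degree less than $k$, and lies within $\epsilon$ of $g-\Pi_kg$ in $L^2(\pi)$. The function $F(\xi)=g_0(\xi)p(y\mid\omega+\tau\xi)$ then meets the conditions of (A.4). Write

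$$g(o,\eta)=F(x^\top\theta)/p(y\mid\eta)+g_1 .$$

The function $g_1^2\,p(y\mid\eta)$ is bounded and continuous on $\{|\eta|\le|\zeta|+|x^\top\theta|\}$. By Step 1,

$$\langle g_1^2\rangle^{1/2}\to_p\|g-g_0\|_{L^2(\pi)}\le\|\Pi_kg\|_{L^2(\pi)}+\epsilon .$$

The other term contributes $z^{-1}\int WvF\,d\mu$ to $\langle Wvg\rangle$. Apply (A.4) to a basis of $W\mathcal V_n$, and use (A.5). Uniformly in $v$, this contribution is $O_p(d^{-\kappa/8+o(1)})(1+\langle v^2\rangle^{1/2})$.

Thus $\Theta\le\|\Pi_kg\|_{L^2(\pi)}+o_p(1)$. Both $\Theta$ and this norm are bounded by $\sup|g|$, and the norm is continuous in $\omega$. Squaring and taking expectations as in (A.3) completes the proof. ∎

We use Lemma 3 conditionally on $\mathcal H$, with $\bar m=m_1$. By Skorokhod's representation, we may suppose that $(|m_1-c|,\tau_1)$ converges almost surely. Bounded convergence and Fatou's lemma then give both conclusions unconditionally, with $W$ allowed to be a function of $(\mathcal F_1,\beta)$.

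Now $o_1$ is $\mathcal F$-measurable, and $\mathcal F$ is contained in the $\sigma$-field generated by $(\mathcal H,x_1,y_1)$. So the first conclusion implies

$$E\{g(y_1,\eta_1)\mid\mathcal F\}-E_{o_1}g\to_p0.\tag{A.6}$$

By truncation and (A.3), this extends to square integrable $g$ that are continuous and of polynomial growth in $\eta$.

The posterior density given $\mathcal F$ is proportional to $e^{Z_t^\top\beta}\prod p(y_i\mid x_i^\top\beta)$. Its logarithm has tangential gradient $P_\beta(nU+B_t)$. Also $\|P_\beta(U+B_t/n)-U\|\to0$, because $td/n^2\to0$. Let $G(\beta)$ be an $\mathcal F$-measurable Lipschitz vector field, square integrable and with integrable derivative. The divergence theorem on the sphere gives

$$E\,G^\top U=n^{-1}E\{(d-1)\beta^\top G-\operatorname{tr}(P_\beta\nabla G)\}+o(1)\|G\|.\tag{A.7}$$

**Lemma 4.** *We have $\|E(U\mid\mathcal F)-\delta m\|\to0$, and $\tau$ is almost surely a root of (2.4).*

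*Proof.* The first claim is (A.7) for fields that are constant in $\beta$. With exchangeability, it gives, for continuous $g$ on $[0,1]$,

$$E\{g(1-|m|^2)\,\psi_1x_1^\top m\}=E\{g(1-|m|^2)\,m^\top U\}=\delta E\{g(1-|m|^2)|m|^2\}+o(1).$$

By (A.6), $x_1^\top m=E(\eta_1\mid\mathcal F)=M(o_1)+o_p(1)$. The product $\psi_1x_1^\top m$ is bounded in $L^2$. Passing to the limit gives $E(\psi M\mid\tau)=\delta(1-\tau^2)$.

At $\tau=0$ we have $M=\eta$ and the left side vanishes, so $\tau>0$ almost surely. For $\tau>0$ we have $M=\omega+\tau^2\Pi_1\psi$ and $E(\psi\omega\mid\tau)=0$. The left side is then $\tau^2J_1(\tau)$. ∎

In particular, $\tau\ge\tau_*$. Fix $\epsilon>0$. Multiplying $\Pi_k\psi$ by a suitable cutoff in $o$, we obtain a polynomial $h(o,\eta)$ in $\eta$, of degree less than $k$, whose coefficients are bounded and continuous in $(\omega,\tau)$. We can arrange that $\|h-\Pi_k\psi\|\le\epsilon$ and $\|h\|^2\le\mathcal I$. Define

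$$G_h(\beta)=1_\Omega\,n^{-1}\sum_ix_ih_i,\qquad h_i=h(o_i,x_i^\top\beta).$$

Call an $\mathcal F$-measurable field $G$ admissible if $x^\top G$ is admissible for $x$, for every $x$. For large $n$, $G_h$ is admissible, and $\|G_h\|\le C_0\sqrt{\mathcal I}+o(1)$. Below, the constants in $O(\epsilon)$ do not depend on $h$.

**Lemma 5.** *Let $W$ be symmetric in the observations, with $|W|\le1$. Suppose that $W-W_1\to_p0$ for some function $W_1$ of $(\mathcal F_1,\beta)$ with $|W_1|\le1$. Uniformly over admissible $G$,*

$$|E\{WG^\top(U-G_h)\}|\le\{O(\epsilon)+o(1)\}(1+\|G\|).\tag{A.8}$$

*Moreover, both $E\,G_h^\top U$ and $\|G_h\|^2$ equal $\delta EJ_k(\tau)+O(\epsilon)+o(1)$.*

*Proof.* Since $\|U1_{\Omega^c}\|\to0$, we may assume that $G=0$ off $\Omega$. Approximate $\psi$ by a bounded function continuous in $\eta$, and cut $h$ off for large $|\eta|$. This gives a function $g$ as in Lemma 3 such that $|\psi-h-g|$ is dominated by a function of $(y,\eta)$ of norm at most $\epsilon$. In particular, $\|\Pi_kg\|\le2\epsilon$.

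Put $v_i=x_i^\top G$. Replace $\psi-h$ by $g$ and $W$ by $W_1$, condition on $(\mathcal H,x_1,y_1)$, and apply Lemma 3. We obtain

$$|E\{Wv_1(\psi_1-h_1)\}|\le\{\epsilon+o(1)\}\|v_1\|+\|\Theta\|(1+\|v_1\|)\le\{3\epsilon+o(1)\}(1+\|v_1\|).$$

By exchangeability, this holds for every index with the same $o(1)$. Averaging over $i$ and using $n^{-1}\sum\|v_i\|\le C_0\|G\|$ proves (A.8).

Next, $|P_\beta x_i|^2/n\to\delta$ in $L^2$. So (A.7), (A.3), and (A.1) give

$$E\,G_h^\top U\to\delta E(\eta h-\partial_\eta h)=\delta E\{h(\psi+\ell)\},\qquad\ell=\eta-(\eta-\omega)/\tau^2 .$$

The function $\ell$ is affine in $\eta$, and $\|\ell\|\le1/\tau_*$. Because $k\ge2$, we have $E(\ell\,\Pi_k\psi)=E(\ell\psi)=0$. The limit is therefore $\delta EJ_k(\tau)+O(\epsilon)$. The claim about $\|G_h\|^2$ follows from (A.8) with $W=1$ and $G=G_h$. ∎

By Proposition 1, $EJ_k(\tau)\le J_k(\tau_*)$. Apply Lemma 5 and the Cauchy–Schwarz inequality, and let $\epsilon\to0$. For admissible fields of bounded norm, this yields the basic inequality

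$$E\,G^\top U\le\{\delta J_k(\tau_*)\}^{1/2}\|G\|+o(1).\tag{A.9}$$

### Proofs of the Theorems

*Proof of Theorem 1:* The maximal risk of $Q$ is at least $\|U-G\|^2$, where $G=-\nabla Q$ is admissible. We may assume that $\|G\|$ is bounded. By (A.9),

$$\|U-G\|^2\ge\delta\mathcal I-2\{\delta J_k(\tau_*)\}^{1/2}\|G\|+\|G\|^2-o(1)\ge\delta\{\mathcal I-J_k(\tau_*)\}-o(1).$$

If the root is unique, then $\tau=\tau_*$, and Lemma 5 gives $\|U-G_h\|^2=\delta\{\mathcal I-J_k(\tau_*)\}+O(\epsilon)+o(1)$. The field $-G_h$ is the gradient of an element of $\mathcal Q_n$. It remains to remove its dependence on $Z_t$.

*Case 1 ($J_1(1)=0$).* The root is then 1. So $o_i$ can be replaced by $(y_i,0,1)$, which changes $G_h$ by $o(1)$ in $L^2$.

*Case 2 ($J_1(1)>0$).* Now $E(\eta\mid y)$ is not almost surely zero, so some bounded $g$ has $E\{\eta g(y)\}=1$. Reserve $n'=\lceil n/\sqrt{\log d}\rceil$ observations, and construct $t$ and $G_h$ from the others. Omitting the reserved observations changes $U$ by $o(1)$ in $L^2$. With sums over the reserved observations and a fresh $\xi_d\sim N(0,I_d)$, put

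$$Z'=\frac t{n'}\sum g(y_i)x_i+(t-s^2)^{1/2}\xi_d,\qquad s^2=\frac{t^2}{n'^2}\sum g(y_i)^2=o(t).$$

Given $\beta$ and the reserved $(y_i,\eta_i)$, the vector $Z'$ is normal. Its mean is $t\{1+O_p(n'^{-1/2})\}\beta$, and its covariance is $tI_d-s^2\beta\beta^\top$. Since $t=o(n')$, its law is within $o_p(1)$ of $N(t\beta,tI_d)$ in total variation. The third moment of $|U-G_h|$ is bounded whichever of $Z_t$ and $Z'$ is used. Hence substituting $Z'$ changes the risk by $o(1)$. Averaging the field over $\xi_d$ can only lower the risk.

In both cases the resulting rule is rotation equivariant, so its risk is constant on the sphere. Letting $\epsilon\to0$ completes the proof. ∎

*Proof of Theorem 2:* First work at the fixed $\beta_0$, and put $G=b-A\beta_0$. The law of $(A,G)$ is invariant under the orthogonal maps that fix $\beta_0$. We may thus treat $T$ as a uniformly random frame orthogonal to $\beta_0$. This gives

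$$T^\top AT=\frac{\operatorname{tr}A}dI_{d_0-1}+o_p(1),\qquad T^\top A\beta_0=O_p(d^{-1/2}),\qquad\sqrt d\,T^\top G=|P_{\beta_0}G|N_n,$$

where $N_n\to_dN(0,I_{d_0-1})$ is independent of $(|P_{\beta_0}G|,\operatorname{tr}A)$.

The optimality conditions on $S$ read $A_{SS}(\hat\beta-\beta_0)_S=G_S+o_p(n^{-1/2})$. By consistency, their component along $\beta_0$ gives $\beta_0^\top G\to_p0$. Their components along $T$ give

$$\Big\{\frac{\operatorname{tr}A}dI_{d_0-1}+o_p(1)\Big\}\sqrt n\,T^\top\hat\beta=\sqrt{n/d}\;|P_{\beta_0}G|\,N_n+o_p(1).\tag{A.10}$$

Multiplying (2.1) by $d/\operatorname{tr}A$ preserves all assumptions, so let $\operatorname{tr}A=d$. By (A.10), $|G|$ is tight. Along a subsequence, $|G|^2/\delta\to_d\sigma^2$, and the limit of $\sqrt n\,T^\top\hat\beta$ is $\sigma N$.

By equivariance, the joint law of $(\beta_0^\top G,|G|,|b|,\|A\|_{\rm op})$ is the same at every point of the sphere. We may therefore let the parameter be uniform. Given $\epsilon>0$, choose $C$ such that the event $\mathcal E=\{|b|\le C,\ \|A\|_{\rm op}\le C\}$ has probability at least $1-\epsilon$. This event depends only on the data. So $G^C(\beta)=1_{\mathcal E}(b-A\beta)$ is an admissible field, bounded by $2C$. Since $\beta^\top G^C\to_p0$, (A.7) gives $E(G^C)^\top U=\delta P(\mathcal E)+o(1)$. By (A.9),

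$$\delta(1-\epsilon)\le(\delta J)^{1/2}\limsup\|G^C\|.$$

Thus $J>0$. Also $\limsup\|G^C\|^2\le\delta E\sigma^2$, because $|G^C|^2\le\min(|G|^2,4C^2)$. Letting $\epsilon\to0$ gives $E\sigma^2\ge1/J$. ∎

*Proof of Theorem 3:* Here $k=2$, and $\tau=\tau_*<1$ is nonrandom. The parameter is uniform in Steps 1–3.

*Step 1 (The ridge fit).* Put $u_i^\circ=x_i^\top m=E(\eta_i\mid\mathcal F)$ and

$$\Psi_\tau(y,u,\eta)=-\rho'_\tau(y,u)-\rho''_\tau(y,u)(\eta-u).$$

By (2.2) and (2.5), $-\rho_\tau'(y,M)=E_o\psi$ and $\Psi_\tau(y,M,\eta)=\Pi_2\psi$. Since $V\le\tau^2$, we also have

$$|\rho'_\tau(y,u)+\psi(y,u)|\le K\tau.\tag{A.11}$$

The functions $\rho'$, $\rho''$, and $\Psi$ are continuous in $(\tau,u)$. For bounded $\tau$, they are dominated by $|\psi(y,\eta)|+C(1+|\eta|+|u|)$. The variables $\psi_i$, $\eta_i$, and $u_i^\circ$ have bounded fourth moments. Hence, in what follows, convergence in probability at a uniformly chosen index implies convergence in $|\cdot|_n$, by uniform integrability.

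By (A.6), $u_1^\circ-M(o_1)\to_p0$ and $E(\psi_1\mid\mathcal F)+\rho'_\tau(y_1,u_1^\circ)\to_p0$. The gradient of the objective (2.6) at $m$ is therefore $-E(U\mid\mathcal F)+\delta m+o_p(1)$, which is $o_p(1)$ by Lemma 4. Strong convexity gives $|\tilde\beta-m|\to_p0$. Consequently

$$|u-u^\circ|_n\to_p0,\qquad\beta^\top\tilde\beta\to_p1-\tau^2,\qquad|\tilde\beta-\beta|\to_p\tau .$$

It also follows that $n^{-1}\sum\{w_i-w(o_i)\}^2\to_p0$. Since $G=b-A\beta=n^{-1}\sum x_i\Psi_{\hat\tau}(y_i,u_i,\eta_i)$, we obtain

$$|G-G_h|\le C_0D_n+o_p(1),\qquad D_n=|\Psi_\tau(y,u^\circ,\eta)-h|_n,\qquad\limsup ED_n^2\le\epsilon^2.\tag{A.12}$$

*Step 2 (Averages).* Let $g(o,\eta)$ be continuous in $(\omega,\tau)$ and dominated by a polynomial in $\eta$. We claim that

$$n^{-1}\sum g(o_i,\eta_i)\to Eg(o,\eta)\quad\text{in }L^2.\tag{A.13}$$

For $i=1,2$, the vector $x_i$ is independent of $m_i-m_{12}$. So $o_i$ may be replaced by $(y_i,x_i^\top m_{12},\tau)$. Given $(\mathcal F_{12},\beta)$, the two resulting terms are independent, and their conditional means tend to $Eg$ in probability. This proves (A.13). It follows that

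$$\operatorname{tr}A/d\to_pEw=J>0,\qquad\beta^\top A\beta\to_pE(w\eta^2)>0,\qquad\beta^\top G_h\to_pE(\eta h).$$

The last limit is $O(\epsilon)$, because $E(\eta\,\Pi_2\psi)=E(\eta\psi)=0$. Since $0\le w_i\le K$, the input assumption holds.

*Step 3 (The length of $G$).* Let $W$ be $(|G_h|^2-\delta J)/\epsilon$, truncated to $[-1,1]$. By Lemma 2 and the bound on $\|X\|_{\rm op}$, the vector $G_h$ is within $o_p(1)$ of

$$n^{-1}\sum_{j\ne1}x_jh(y_j,x_j^\top m_{1j},\tau,\eta_j),$$

which is a function of $(\mathcal F_1,\beta)$. So (A.8) applies to $W$, and gives

$$E(W|G_h|^2)=E(WG_h^\top U)+O(\epsilon)+o(1).$$

Apply (A.7) to $WG_h$. For fixed $\epsilon$, both $|G_h|$ and $\|\nabla G_h\|_{\rm op}$ are bounded, so the term containing $\nabla W$ is $O(1/n)$. By (A.13) and the calculation in Lemma 5, the remaining terms equal $\delta J\,EW+O(\epsilon)+o(1)$. Hence

$$E\big||G_h|^2-\delta J\big|\le\epsilon+E\{W(|G_h|^2-\delta J)\}=O(\epsilon)+o(1).$$

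Since $\epsilon$ is arbitrary, (A.12) gives $|G|^2\to_p\delta J$ and $\beta^\top G\to_p0$.

*Step 4 (The LASSO).* The limits just obtained for $G$, $A$, and $\tilde\beta$ concern rotation invariant quantities, so they also hold at the fixed $\beta_0$. As in the proof of Theorem 2, $T^\top AT\to_pJI_{d_0-1}$, the matrix $A_{SS}$ has a positive definite limit, and $G_S\to_p0$. Similarly, $\tilde\beta_j\to_p(1-\tau^2)\beta_{0j}\ne0$ for $j\in S$, so $\sqrt n\,a_n\to_p0$.

Let $\hat\beta$ minimize (2.1) over the vectors supported on $S$. It is consistent, and (A.10) gives the stated normal limit.

Consider the subvectors off $S$ of $G$, of $\tilde\beta$, and of the columns of $A$ indexed by $S$. Each is spherically symmetric with length $O_p(1)$, so its largest entry is $O_p(\sqrt{\log d/d})$. Therefore

$$\max_{j\notin S}|\tilde\beta_j|\,|(b-A\hat\beta)_j|=O_p(\log d/d)=o_p(\lambda_0).\tag{A.14}$$

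The optimality conditions off $S$ thus hold strictly with probability tending to one. Since $A_{SS}$ is positive definite, $\hat\beta$ is then the unique global minimizer. ∎

*Proof of Theorem 4:* Write $x_i=\Gamma x_i^0$, where $\Gamma$ is lower triangular and $\Gamma\Gamma^\top=\Sigma$. The map $\beta\mapsto\Gamma^\top\beta$ preserves the vectors supported on $S$. For the unpenalized minimizer of (2.1) on $S$, we may therefore take $\Sigma=I_d$.

By affine equivariance, the law of $(A,G)$ does not depend on $\beta_0$ and is invariant under all rotations. So (A.10) holds for the whole vector $(\hat\beta-\beta_0)_S$, with $|G|$ in place of $|P_{\beta_0}G|$. A penalty with $\sqrt n\,a_n\to_p0$ changes this vector by $o_p(n^{-1/2})$.

Let $\tau_\gamma$ be the root of (2.4) when $|\beta_0|=\gamma$. As $\gamma\to\infty$, we have $\tau_\gamma\uparrow\tau_\infty$, and $J_2(\tau_\gamma)\to J_\infty$ because $w$ is bounded and continuous. Theorem 2 gives $E\sigma^2\ge1/J_2(\tau_\gamma)$ for every $\gamma$. This proves (a).

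For (b), write $\rho_\tau(y,u)=\varrho_\tau(y-u)$. Then $0<\varrho_\tau''\le K$. As $\gamma\to\infty$, the first two derivatives of $\varrho_{\tau_\gamma}-\varrho_{\tau_\infty}$ tend to zero locally uniformly. They are also uniformly bounded, by (A.11). Write $o_*(1)$ for a quantity that tends to zero in probability as $n\to\infty$ and then $\gamma\to\infty$.

Let $\tilde\beta^\gamma$ be the ridge fit (2.6) with constants $(\tau_\gamma,\gamma)$, and let $e^\gamma$ be its residual vector. By Step 1 of the previous proof, $|\tilde\beta^\gamma-\beta_0|\to_p\tau_\gamma$. Moreover, $e^\gamma$ is within $o_p(1)$, in $|\cdot|_n$, of the vector with entries $E(\varepsilon_i\mid\mathcal F)$. These entries have fourth moments at most $E\varepsilon^4$, whatever $\gamma$ is. On $\Omega$, the gradient of the unpenalized loss at $\tilde\beta^\gamma$ therefore has length at most

$$\frac{d\,|\tilde\beta^\gamma|}{n\gamma^2}+C_0\big|\varrho_{\tau_\infty}'(e^\gamma)-\varrho'_{\tau_\gamma}(e^\gamma)\big|_n=o_*(1).$$

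Since $\delta<1$, the singular value bound and a union bound give $\alpha,c_1>0$ with the following property. With probability tending to one, every set of at least $(1-\alpha)n$ rows of $X$ has smallest singular value at least $c_1\sqrt n$. On the unit ball about $\tilde\beta^\gamma$, the residual vector is bounded in probability in $|\cdot|_n$, uniformly in $\gamma$. So all but $\alpha n$ residuals lie in a bounded interval, on which $\varrho''_{\tau_\infty}$ has a positive minimum. The Hessian is thus bounded below on this ball, in probability and uniformly in $\gamma$. It follows that $\tilde\beta$ exists with probability tending to one, and $|\tilde\beta-\tilde\beta^\gamma|=o_*(1)$.

For either fit, with its own loss $\varrho$ and residuals $e$,

$$G=n^{-1}\sum x_i\{\varrho'(e_i)+\varrho''(e_i)(\varepsilon_i-e_i)\}.$$

By continuity and the fourth moment bound, the two fits have the same $G$ and $\operatorname{tr}A/d$ up to $o_*(1)$. For the unpenalized fit, the laws of $G$, $A$, and $\tilde\beta-\beta_0$ do not depend on $\gamma$. Hence

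$$|G|^2\to_p\delta J_\infty,\qquad\operatorname{tr}A/d\to_pJ_\infty,\qquad|\tilde\beta-\beta_0|\to_p\tau_\infty .$$

This gives the normal limit for the minimizer on $S$.

Finally, return to the original coordinates. There $G$ and $\tilde\beta-\beta_0$ are bounded linear images of spherically symmetric vectors of length $O_p(1)$. Their entries are thus uniformly $O_p(\sqrt{\log d/d})$. Hence $\sqrt n\,a_n\to_p0$ and $|A(\hat\beta-\beta_0)|=O_p(n^{-1/2})$. So (A.14) holds, and the minimizer on $S$ is the global minimizer with probability tending to one. ∎
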